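# On the Local Geometry of High-Dimensional Gaussian Mixtures: Nearly Instance-Optimal Confidence Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a *given* finite Gaussian mixture can be located from $n$ observations in dimension $d$. The components have identity covariance, there are at most $k$ of them, and their means lie in a ball of radius $R$. Here $k$ and $R$ are fixed, $n\ge d$, and $d$ exceeds a constant. Nothing is assumed about the separation, the weights or the cluster structure. At every mixing measure, with its orientation unknown, we determine the smallest radius of an honest Wasserstein confidence ball. The upper and lower bounds agree up to constants, a power of $\log d$ in the sample size, and a factor of two in $R$. One procedure attains the upper bound at all mixing measures simultaneously. The radius is the sum of an explicit orientation cost and a Hellinger–Wasserstein modulus of a *contracted* mixing measure, where the contraction solves a matrix fixed-point equation. An example shows that directions below the spectral threshold can change the radius by a power of $n$. The lower bound rests on a ghost-sample inequality for Fisher information.

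## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with density
$$p_G(x)=\int\phi(x-\theta)\,dG(\theta),$$
where $\phi$ is the standard Gaussian density. The mixing measure $G$ belongs to $\mathcal G_k(R)$, the set of probability measures with at most $k$ atoms in the centered ball of radius $R$. We want to recover $G$ in the Wasserstein distance $W_1$.

**Worst-case rates.** On the line the minimax rate is $n^{-1/(4k-2)}$, with faster rates for separated groups of atoms [8, 16]. Doss, Wu, Yang and Zhou [6] proved that in dimension $d\le n$ it is $(d/n)^{1/4}+n^{-1/(4k-2)}$. They left adaptation to separation as an open problem.

**The roles of separation and dimension.** Nguyen, Le, Rinaldo and Ho [13] asked how the geometry of the true atoms affects the rate. They proved Hellinger lower bounds that are explicit in the minimum separation $\Delta_{\rm sep}$ and the minimum weight $\pi_{\min}$. For a correctly specified $k$, these give the maximum likelihood estimator the rate $(d\log n/n)^{1/2}\pi_{\min}^{-1}\Delta_{\rm sep}^{-p}$. The exponent $p$ is $2k-1$, $2s_{\max}-1$ or $4k-3$ according to the cluster structure, where $s_{\max}$ is the size of the largest cluster. Later work gives refined rates in fixed dimension [9, 14] and upper bounds for sparse means [15].

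The question behind this work is how hard the particular mixture at hand is. In growing dimension the answer cannot be read from the separation and the weights. Proposition 2 below exhibits translates of one configuration whose rates differ by a power of $n$.

**Goal of the article and contributions.** A point estimator can be made artificially accurate at any chosen $G$. We therefore measure difficulty by the accuracy that can be certified. A confidence ball with center $\widehat G$ and radius $\widehat r$ is *honest* if
$$\mathbb P_G\big(W_1(\widehat G,G)\le\widehat r\big)\ge0.9\qquad\text{for all }G\in\mathcal G_k(R).$$
Let $\mathfrak r_n(G)$ be the infimum of all $r$ such that some honest ball satisfies $\mathbb P_{OG}(\widehat r\le r)\ge1/2$ for every orthogonal matrix $O$. The ball may be designed for $G$, but not for its orientation.

We define a quantity $\rho_n(G;R)$ and prove that, for $n\ge d\ge d_0$ and every $G\in\mathcal G_k(R)$,
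$$c\,\rho_{Cn\log d}(G;R)\ \le\ \mathfrak r_n(G)\ \le\ C\,\rho_{n/(\log d)^C}(G;2R).\tag{1}$$
The constants $c,C,d_0$ depend only on $k$ and $R$. The result has three parts.

- *The formula.* A fixed-point equation assigns to $G$ a matrix $A$, which shrinks each direction according to how well it can be learned. The quantity $\rho_n$ is an orientation cost plus the ordinary modulus of continuity at Hellinger radius $n^{-1/2}$, with distances between densities measured after applying $A$.
- *The lower bound.* If $AG$ and $AG'$ are within Hellinger distance about $n^{-1/2}$, then $cn/\log d$ observations cannot distinguish suitably rotated copies of $G$ and $G'$.
- *The upper bound.* One ball, which uses only $k$ and $R$, attains the right side of (1) at every $G$. Its center is therefore an estimator that adapts to separation, weights and cluster structure.

| Result | Applies to | Type |
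|---|---|---|
| $(d/n)^{1/4}+n^{-1/(4k-2)}$ [6] | the worst $G$ | upper and lower bound |
| $(d\log n/n)^{1/2}\pi_{\min}^{-1}\Delta_{\rm sep}^{-p}$ [13] | three cluster regimes | upper bound |
| $\rho_n(G;R)$, in the sense of (1) | every $G$ | upper and lower bound |

Several ingredients have precedents. Moduli of continuity as benchmarks go back to [5], and to [4] for confidence intervals. The factor $d^{1/4}$ in honest confidence balls appears in [11]. Our fixed-point equation is a non-asymptotic analogue of state evolution for Gaussian mixture clustering [10]. Unbiased estimation of moments by Hermite polynomials is used in [6, 13, 16], and He and Cheng [7] use related contractions of moment tensors for density estimation. Ghost samples originate with Vapnik and Chervonenkis [1]. To our knowledge, the characterization (1) and the lower-bound argument are new.

## 2 Preliminaries

**Notation.** Vectors and tensors carry the Euclidean norm, and matrices the operator norm. For a linear map $L$, $LG$ is the image measure. Under $\mathbb E_G$, the vector $U$ has law $G$. The span of the atoms of $G$ is $V_G$, and $P_V$ is the orthogonal projection onto a subspace $V$. For a real number $n>0$ we put
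$$\varepsilon=n^{-1/2},\qquad\eta=(d/n)^{1/2}.$$
We write $f(x)=x/(1+x)$. This function is operator monotone, and $f(tx)\le tf(x)$ for $t\ge1$. With $q=2k-1$, let
$$\psi(\theta)=(\theta^{\otimes j})_{0\le j\le q},\qquad\mathfrak m(G,G')=\Big\|\int\psi\,d(G-G')\Big\|.$$
Then $\mathfrak m(LG,LG')\le(1\vee\|L\|)^q\,\mathfrak m(G,G')$. On $\mathcal G_k(R)$, $\mathfrak m$ is equivalent to the Hellinger distance between the densities, with constants free of $d$ [6, Section 4.1]. We use this fact only for interpretation.

**Assumptions.** Throughout, $k\ge2$ and $R\ge1$ are fixed and $d\ge d_0$. The constants $c,C,d_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$ and $R$.

The first two lemmas are standard in spirit.

**Lemma 1.** *If a signed measure $\nu$ has at most $2k$ atoms, all of norm at most $4R$, then $\|\int\theta^{\otimes j}d\nu\|\le C^j\|\int\psi\,d\nu\|$ for all $j\ge0$.*

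Let $\mathrm{He}_j$ be the Hermite tensors, so that $p_H/\phi=\sum_j\langle\mathbb E_HU^{\otimes j},\mathrm{He}_j\rangle/j!$.

**Lemma 2.** *Let $h=\sum_j\langle N_j,\mathrm{He}_j\rangle/j!$, where $N_j$ is a symmetric $j$-tensor with values in a Euclidean space. For any probability measure $H$ on the ball of radius $R$,*
$$\int\|h\|^2\phi^2/p_H\le C\sum_j3^j\|N_j\|^2/j!.$$

Together they give $\mathrm{KL}(p_{G'}\|p_G)\lesssim\mathfrak m(G,G')^2$ on $\mathcal G_k(R)$.

The next lemma is the main tool for the lower bound. It bounds the information in a whole sample by that in one observation, at the cost of estimating the nuisance parameter from more data.

**Lemma 3 (ghost sample).** *Let $O$ be a random parameter, and let $X_1,X_2,\dots$ be i.i.d. given $O$. Write $\mathbb E_m$ for conditional expectation given $X_1,\dots,X_m$. Let $g(O,X_1)$ be vector-valued and square integrable, with mean zero given $O$. For all integers $m,b\ge1$,*
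$$\mathbb E\Big\|\mathbb E_m\sum_{i\le m}g(O,X_i)\Big\|^2\le\frac{2m(m+b)}b\,\mathbb E\big\|\mathbb E_{m+b}\,g(O,X_{m+b})\big\|^2.$$

## 3 The Local Rate

### 3.1 The contraction and the modulus

For a positive semidefinite matrix $Q$, define the symmetric matrix $S_G(Q)$ and the signal strength $s_G$ by
$$u^\top S_G(Q)u=\big\|\mathbb E_G[\langle u,U\rangle\psi(Q^{1/2}U)]\big\|^2,\qquad s_G(u)=\big\|\mathbb E_G[\langle u,U\rangle\psi(U)]\big\|.$$
The map $S_G$ is increasing and depends only on the compression of $Q$ to $V_G$. It satisfies $S_G(tQ)\preceq t^qS_G(Q)$ for $t\ge1$. When $Q=L^\top L$, we may replace $Q^{1/2}$ by $L$ in the definition.

**Definition 1.** The *overlap matrix* $Q_n=Q_n(G)$ is the smallest positive semidefinite solution of
$$Q=\frac1dI+f\Big(\frac nd\,S_G(Q)\Big).\tag{2}$$
The *contraction* is $A_n=(Q_n+d^{-1/2}I)^{1/2}$.

Iterating (2) from $Q=0$ gives a bounded increasing sequence, whose limit is $Q_n$. Hence $Q_n\preceq\overline Q$ for every supersolution $\overline Q$, that is, every $\overline Q\succeq0$ for which (2) holds with $\succeq$. The matrix $Q_n$ increases with $n$, commutes with $S_G(Q_n)$, and equals $I/d$ on $V_G^\perp$. Also $d^{-1/2}I\preceq A_n^2\preceq3I$.

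**Definition 2.** The *local rate* is $\rho_n(G;R)=\Psi_n(G)+\omega_n(G;R)$, where
$$\Psi_n(G)=\sup_{u\ne0}\frac{\mathbb E_G|\langle u,U\rangle|}{\max\{\|u\|,\ s_G(u)/\eta\}},$$
$$\omega_n(G;R)=\sup\big\{W_1(G,G'):\ G'\in\mathcal G_k(R),\ \mathfrak m(A_nG,A_nG')\le\varepsilon\big\}.$$

Both terms are rotation invariant and nonincreasing in $n$. Since $A_n$ is scalar on $V_G^\perp$, both can be evaluated in a fixed subspace of dimension $2k$.

Let $V_{\rm s}\subset V_G$ be the sum of the eigenspaces of $Q_n$ with eigenvalue above $1/2$. We call its directions *strong* and those orthogonal to it *weak*. Put $P_{\rm s}=P_{V_{\rm s}}$ and $y=(I-P_{\rm s})U$.

**Lemma 4.** *Let $G\in\mathcal G_k(R)$, $Q=Q_n(G)$ and $A=A_n(G)$. Let $H\in\mathcal G_k(2R)$ satisfy $\mathfrak m(AG,AH)\le\varepsilon$. For all $u\perp V_{\rm s}$ and $j\ge0$:*

*(a) $\mathbb E_G\langle u,U\rangle^2\le\sqrt2\,\eta\|u\|^2$ and $\mathbb E_H\|y\|^2\le C\eta$.*

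*(b) $\|\mathbb E_H[\langle u,U\rangle(AU)^{\otimes j}]\|\le C^{j+1}\eta\|Au\|$ and $\|\mathbb E_H[\langle u,U\rangle U^{\otimes j}]\|\le C^{j+1}\eta\|u\|$.*

*Moreover:*

*(c) $S_G(I)\preceq C(S_G(Q)+\eta^2I)$ and $\mathfrak m(G,H)\le C\eta$, and $|s_G(w)-s_H(w)|\le C\eta\|w\|$ for all $w\in\mathbb R^d$.*

### 3.2 Lower bound

Let $O$ be Haar distributed on the orthogonal matrices that fix $V_{\rm s}$ pointwise. Write $\overline{\mathbb P}^N_H$ for the law of $N$ observations from $p_{OH}$, averaged over $O$.

**Theorem 1.** *Let $n\ge d$, and let $G,G'\in\mathcal G_k(R)$ satisfy $\mathfrak m(A_nG,A_nG')\le n^{-1/2}$, where $A_n=A_n(G)$. If $N\le cn/\log d$, then $\mathrm{TV}(\overline{\mathbb P}^N_G,\overline{\mathbb P}^N_{G'})\le1/20$.*

**Theorem 2.** *Let $n\ge d$ and $G\in\mathcal G_k(R)$. Suppose that an honest ball based on $n$ observations satisfies $\mathbb P_{OG}(\widehat r\le r)\ge1/2$ for all orthogonal $O$. Then $r\ge c\,\rho_{Cn\log d}(G;R)$.*

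### 3.3 Upper bound

Put $\bar t=\lceil4k\log_2d\rceil+2$. Split the sample into $\bar t+1$ batches of size $m=\lfloor n/(\bar t+1)\rfloor$, and set $\varepsilon_m=m^{-1/2}$ and $\eta_m=(d/m)^{1/2}$. Let $\Omega_0,\Omega_1,\dots$ be independent, uniformly random matrices with $k$ orthonormal rows and the required number of columns. For a polynomial $P$, let $\check P(x)=\mathbb E\,P(x+\mathrm i\xi)$ with $\xi\sim N(0,I_d)$. Then $\check P(X_1)$ is unbiased for $\mathbb E_GP(U)$.

We construct matrices $Y_t$ with $d$ columns. Let $\mathbf Y_t$ be the vertical stack of $Y_0,\dots,Y_t$, and put
$$\Lambda_t=(\mathbf Y_t\mathbf Y_t^\top+\eta_m^2I)^{-1/2}\mathbf Y_t,\qquad\text{so that}\qquad\Lambda_t^\top\Lambda_t=f\Big(\sum_{i\le t}Y_i^\top Y_i/\eta_m^2\Big).$$

1. Set $Y_0=\eta_m\Omega_0$ and $B_0(H)=0$.
2. For $t=1,\dots,\bar t$, set $L_t=\Omega_t\Lambda_{t-1}$ and $B_t(H)=\mathbb E_H[\psi(L_tU)U^\top]$. Let $Y_t$ be the average of $\check P$ over batch $t$, for $P(\theta)=\psi(L_t\theta)\theta^\top$.
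3. Let $\widehat\psi$ be the average of $\check P$ over the last batch, for $P(\theta)=\psi(\Lambda_{\bar t}\theta)$.

Let $K_0=(\log d)^{C_0}$, with $C_0=C_0(k,R)$ large. The set $\mathcal C$ consists of the $H\in\mathcal G_k(R)$ that satisfy the following conditions for all $t$.

- (C1) $\|Y_t-B_t(H)\|\le K_0\eta_m$ and $\|(Y_t-B_t(H))P_{V_H}\|\le K_0\varepsilon_m$.
- (C2) $\|Y_0v\|\ge\varepsilon_m\|v\|/K_0$ and $\|L_tv\|\ge\|\Lambda_{t-1}v\|/K_0$ for all $v\in V_H$.
- (C3) $\|\widehat\psi-\mathbb E_H\psi(\Lambda_{\bar t}U)\|\le K_0\varepsilon_m$.

Take any $\widehat G\in\mathcal C$, and let $\widehat r$ be the $W_1$-diameter of $\mathcal C$. If $\mathcal C$ is empty, take $(\delta_0,R)$. The conditions are semialgebraic, so the choice can be made measurable.

**Theorem 3.** *Let $n\ge d$. For every $G\in\mathcal G_k(R)$, with probability at least $0.9$,*
$$W_1(\widehat G,G)\le\widehat r\le C\,\rho_{n/(\log d)^C}(G;2R).$$

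Theorems 2 and 3 prove (1).

## 4 Geometric Regimes

### 4.1 Comparison with the ordinary modulus

Let $\omega^\circ(G,\delta)=\sup\{W_1(G,G'):G'\in\mathcal G_k(R),\ \mathfrak m(G,G')\le\delta\}$. Inverse inequalities such as those in [13] are upper bounds on this modulus.

**Proposition 1.** *For every $G\in\mathcal G_k(R)$,*
$$\Psi_n(G)+\omega^\circ(G,cn^{-1/2})\ \le\ \rho_n(G;R)\ \le\ C(d/n)^{1/4}+\omega^\circ(P_{\rm s}G,Cn^{-1/2}).$$

**Remark 1.** (1) An inverse inequality therefore needs to be applied only at radius $n^{-1/2}$, rather than $(d/n)^{1/2}$, at an additive cost of $(d/n)^{1/4}$.

(2) By Lemma 4(a), $P_{\rm s}$ moves an atom of weight $\pi$ by at most $C(d/n)^{1/4}\pi^{-1/2}$. Separations well above this scale survive the projection.

### 4.2 Directions below the spectral threshold

The two moduli in Proposition 1 treat the weak directions as fully known and as fully lost, respectively. The true rate can lie strictly between the two bounds. Take $k=3$, write points in the plane of $e_1,e_2$, and let
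$$G=\tfrac14\delta_{(-\Delta,\,a+\tau)}+\tfrac12\delta_{(0,\,a-\tau)}+\tfrac14\delta_{(\Delta,\,a+\tau)}.$$

**Proposition 2.** *Put $r=d/(n^{3/2}a^2\tau^2)$. Suppose that, for a sufficiently small $c$, the positive parameters satisfy*
$$\Delta\le c,\quad\eta\le c\Delta^2,\quad\tau^2\le c\eta,\quad d^{-1/4}\eta\le a\le c\eta,\quad a\tau\ge\eta\Delta^2,\quad\eta^{1/2}\le r\le c\Delta.$$
*Then $\rho_n(G;R)\asymp\rho_n(G;2R)\asymp r$.*

**Remark 2.** Take $d\asymp n^{2/5}$, $\Delta=n^{-1/10}$, $\tau=n^{-7/40}$ and $a=n^{-\alpha}$, with $0.3<\alpha<0.325$. All the hypotheses hold with polynomial room to spare, so (1) gives
$$\mathfrak r_n(G)=n^{2\alpha-3/4}\quad\text{up to logarithmic factors}.$$
These mixtures are translates of one another, so they have the same weights and pairwise distances. The second moment along $e_2$ is $o(\eta)$, below the spectral threshold [2], and the overlap along $e_2$ tends to zero. Nevertheless, that overlap determines the exponent.

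## 5 Proof Sketches

**Theorems 1 and 2.** Both hypotheses in Theorem 1 are mixtures over rotations, and each may be easy to distinguish from pure noise. We interpolate between them and bound the Fisher information along the path. Lemma 3 reduces this to one observation, and Lemma 2 reduces it further to the posterior means of the tensors $O^{\otimes\ell}T$. Integration by parts on the orthogonal group turns such a posterior mean into another score, so Lemma 3 applies again. By (2), the resulting recursion is a contraction, and $\log_2d$ steps close it. Fano's inequality supplies the term $\Psi_n$.

**Theorem 3.** Each round improves the overlap of $\Lambda_t$ with the atoms as in (2), up to logarithmic factors. A determinant argument finds a round at which the overlap stops growing. At that round it is a supersolution, so it dominates the overlap matrix. We then show that every member of $\mathcal C$ has a bi-Lipschitz linear copy that is feasible in the definition of $\omega_n$.

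## 6 Discussion

For fixed $k$ and $R$, (1) reduces the local difficulty of a high-dimensional mixture to a deterministic problem in dimension $2k$. The result has the following limits.

- The two sides of (1) differ by a power of $\log d$ in the sample size and by a factor of two in the radius of the alternatives. We do not know whether these losses can be removed.
- The lower bound concerns honest confidence balls. A point estimator may be superefficient at a particular $G$.
- We have not tracked the dependence on $k$, and we make no claim about the cost of computing $\mathcal C$.

Lemma 3 holds for any conditionally i.i.d. model. It may be useful for other problems with an unknown low-dimensional subspace.

## Appendix A. Proofs

### A.1 Preliminary results

**Proof of Lemma 1.** Fix a unit vector $v$, and list the atoms as $\theta_1,\dots,\theta_{2k}$, with repetition if necessary. The remainder of $t^j$ modulo $\prod_i(t-\langle v,\theta_i\rangle)$ has degree at most $q$ and coefficients at most $C^j$. Hence $|\int\langle v,\theta\rangle^jd\nu|\le C^j\|\int\psi\,d\nu\|$. The injective norm of a symmetric tensor is attained on tensors $v^{\otimes j}$ [3]. In dimension at most $2k$, the Euclidean norm is at most $(2k)^{j/2}$ times the injective norm. ∎

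**Proof of Lemma 2.** It suffices to treat real-valued $h$. Let $\mu$ be the mean of $H$. Jensen's inequality gives $p_H(x)/\phi(x)\ge e^{\langle\mu,x\rangle-R^2/2}$. By Cauchy–Schwarz, the integral is at most $C\|h\|^2_{L^4(\phi)}$. Gaussian hypercontractivity [12] gives $\|h\|_{L^4(\phi)}^2\le\sum_j3^j\|h_j\|_{L^2(\phi)}^2$, where $h_j$ is the component of degree $j$. Finally, $\|h_j\|_{L^2(\phi)}^2=\|N_j\|^2/j!$. ∎

**Proof of Lemma 3.** Put $\bar g_i=\mathbb E_{m+b}\,g(O,X_i)$. Let $w_i=1$ for $i\le m$ and $w_i=-m/b$ for $m<i\le m+b$. Since $\mathbb E_mg(O,X_i)=0$ for $i>m$,
$$\mathbb E_m\sum_{i\le m}g(O,X_i)=\mathbb E_m\sum_{i\le m+b}w_i\bar g_i.$$
The $\bar g_i$ are exchangeable and $\sum_iw_i=0$. Therefore
$$\mathbb E\Big\|\sum_iw_i\bar g_i\Big\|^2=\Big(\sum_iw_i^2\Big)\big(\mathbb E\|\bar g_1\|^2-\mathbb E\langle\bar g_1,\bar g_2\rangle\big)\le\frac{2m(m+b)}b\,\mathbb E\|\bar g_1\|^2.$$
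Jensen's inequality finishes the proof. ∎

**Proof of Lemma 4.** By Lemma 1 applied to the measure $\langle u,\theta\rangle\,dH(\theta)$ and to its image under $A$, it suffices to prove (b) for $j\le q$.

*The case $H=G$.* On $V_{\rm s}^\perp$ we have $f(S_G(Q)/\eta^2)\preceq Q\preceq I/2$, and these matrices commute. Hence
$$u^\top S_G(Q)u\le2\eta^2\,u^\top Qu\qquad(u\perp V_{\rm s}).\tag{3}$$
Let $M=\mathbb E_GUU^\top$. Let $u$ be a top eigenvector of the compression of $M$ to $V_{\rm s}^\perp$, with eigenvalue $\mu$. Since $Q$ preserves $V_{\rm s}$ and its complement,
$$\mu^2u^\top Qu\le\|Q^{1/2}Mu\|^2\le u^\top S_G(Q)u.$$
Thus $\mu\le\sqrt2\eta$. As $M$ has rank at most $k$, this proves (a).

Next, $\|\psi(U)-\psi(P_{\rm s}U)\|\le C\|y\|$ and $P_{\rm s}\preceq2Q$. For $u\perp V_{\rm s}$ it follows that
$$s_G(u)\le C\big(u^\top S_G(Q)u\big)^{1/2}+C\|u\|\,\mathbb E_G\|y\|^2\le C\eta\|u\|.\tag{4}$$
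This is the second bound in (b). For the first, note that $(Q+d^{-1/2}I)^{\otimes j}\preceq Q^{\otimes j}+Cd^{-1/2}I$. Hence $S_G(A^2)\preceq S_G(Q)+Cd^{-1/2}S_G(I)$, and (3) and (4) give $u^\top S_G(A^2)u\le C\eta^2\|Au\|^2$.

*General $H$.* Write $\langle u,U\rangle=\langle A^{-1}u,AU\rangle$. By Lemma 1, replacing $G$ with $H$ changes the first expectation in (b) by at most
$$C\varepsilon\|A^{-1}u\|\le C\varepsilon\sqrt d\,\|Au\|=C\eta\|Au\|.$$
The second-moment matrices of $G$ and $H$ differ by at most $\|A^{-1}\|^2\varepsilon\le\eta$, which gives (a). The second bound in (b) follows as in (4), with $A^2$ in place of $Q$.

*Part (c).* By (b), $\|\mathbb E_H[y\otimes U^{\otimes j}]\|\le C\eta$ for $j\le q$. Telescoping shows that replacing any number of factors $U$ by $P_{\rm s}U$ changes a moment tensor of order at most $q+1$ by at most $C\eta$. This gives $S_G(I)\preceq2S_G(P_{\rm s})+C\eta^2I$, and hence the first claim. Since $\mathfrak m(P_{\rm s}G,P_{\rm s}H)\le C\varepsilon$, it also gives $\mathfrak m(G,H)\le C\eta$. The last claim then follows from Lemma 1. ∎

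### A.2 Proof of Theorem 1

Fix $t\in(0,1)$ and let $H=(1-t)G+tG'$. By linearity, $H$ satisfies Lemma 4(b). Given $O$, draw $X_1,X_2,\dots$ from $p_{OH}$.

Let $V=V_G+V_{G'}$ and $V_{\rm w}=V\cap V_{\rm s}^\perp$. Both $V_{\rm s}$ and $V_{\rm w}$ are invariant under $A=A_n$. For $T\in V^{\otimes\ell}$, abbreviate $O^{\otimes\ell}T$ to $OT$ and $A^{\otimes\ell}T$ to $AT$. Define
$$\|T\|_*^2=4^\ell\big(\|AT\|^2+\|T\|^2/d\big),\qquad a_m=\sup_{\ell\ge0}\ \sup_{T\ne0}\frac{\mathbb E\|\mathbb E_m[OT]\|^2}{\|T\|_*^2}.$$
The sequence $a_m$ is nondecreasing and at most $d$. We will show that $a_{2N}\le C$.

*Step 1 – Integration by parts.* Let $v_1,\dots,v_p$ be an orthonormal basis of $V_{\rm s}^\perp$, so that $p\ge d-k$, and let $\mathbf I=\sum_\alpha v_\alpha\otimes v_\alpha$. Let $\partial_{\alpha\beta}$ be the derivative on the group along $O\mapsto\exp(z(v_\alpha v_\beta^\top-v_\beta v_\alpha^\top))O$ at $z=0$. For $e\in V_{\rm w}$ and a smooth tensor-valued function $h$ of $O$, put
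$$\nabla_eh=\sum_{\alpha,\beta}\langle v_\beta,Oe\rangle\,v_\alpha\otimes\partial_{\alpha\beta}h.$$
Haar measure is invariant, and $\sum_\beta\partial_{\alpha\beta}\langle v_\beta,Oe\rangle=-(p-1)\langle v_\alpha,Oe\rangle$. Therefore
$$\int\nabla_eh\,dO=(p-1)\int Oe\otimes h\,dO.\tag{5}$$
Direct calculation gives
$$\nabla_e(O\theta)=\langle e,\theta\rangle\,\mathbf I-O(I-P_{\rm s})\theta\otimes Oe.\tag{6}$$

*Step 2 – A recursion for $a_m$.* Split $V^{\otimes\ell}$ into blocks according to whether each factor is $V_{\rm s}$ or $V_{\rm w}$. The numerator and denominator in $a_m$ are both additive over blocks, so we may take $T$ in one block. If every factor is $V_{\rm s}$, the ratio is at most $1$, because $A^2\succeq I/2$ on $V_{\rm s}$. Otherwise, after permuting factors, $T=\sum_je_j\otimes T_j$, where $(e_j)$ is an orthonormal basis of $V_{\rm w}$.

Apply (5) to $h=OT_j\prod_{i\le m}p_{OH}(X_i)$, sum over $j$, and divide by the marginal density. This gives
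$$(p-1)\,\mathbb E_m[OT]=\mathbb E_m\sum_j\nabla_{e_j}(OT_j)+\mathbb E_m\sum_{i\le m}g(O,X_i),\tag{7}$$
where
$$g(O,x)=\sum_j\frac{\nabla_{e_j}p_{OH}(x)}{p_{OH}(x)}\otimes OT_j.$$
The function $g$ has mean zero given $O$. By (6), the first term on the right of (7) has norm at most $C\ell\sqrt d\,\|T\|\le Cd\|T\|_*$.

We bound the second term by Lemma 3. By Bayes' formula,
$$\mathbb E\|\mathbb E_{m+b}\,g(O,X_{m+b})\|^2=\mathbb E\int\frac{\|\mathbb E_{m+b-1}[g(O,x)p_{OH}(x)]\|^2}{\mathbb E_{m+b-1}[p_{OH}(x)]}\,dx.\tag{8}$$
The denominator is a Gaussian mixture with means in the ball of radius $R$, so Lemma 2 applies.

The Hermite coefficient of order $i$ of $g\,p_{OH}/\phi$ is $N_i=\sum_j\nabla_{e_j}(O\,\mathbb E_HU^{\otimes i})\otimes OT_j$. By (6), $N_i$ is a sum of $i$ copies of $\mathbf I\otimes OT'-OT''$ with factors permuted, where
$$T'=\sum_j\mathbb E_H[\langle e_j,U\rangle U^{\otimes(i-1)}]\otimes T_j,\qquad T''=\sum_j\mathbb E_H[y\otimes e_j\otimes U^{\otimes(i-1)}]\otimes T_j.$$
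The tensor $T'$ is obtained by applying the map $u\mapsto\mathbb E_H[\langle u,U\rangle U^{\otimes(i-1)}]$ to the first factor of $T$. Lemma 4(b) therefore gives
$$\|AT'\|\le C^i\eta\|AT\|,\qquad\|T'\|+\|T''\|\le C^i\eta\|T\|.$$
In particular, $\|T'\|_*\le C^i\eta\|T\|_*$. Since $\|\mathbf I\|^2\le d$ and $\|T\|^2\le d\|T\|_*^2$,
$$\mathbb E\|\mathbb E_{m+b-1}N_i\|^2\le C^i\eta^2d\,(a_{m+b}+1)\|T\|_*^2.$$
By Lemma 2, (8) is at most $C\eta^2d(a_{m+b}+1)\|T\|_*^2$. Substitute this in Lemma 3 and (7), and use $\eta^2/d=1/n$, to obtain
$$a_m\le C+\frac{Cm(m+b)}{bn}(a_{m+b}+1).\tag{9}$$

*Step 3 – Closing the recursion.* Let $\ell_0=\lceil\log_2d\rceil$ and $b=\lceil N/\ell_0\rceil$. For $m=2N+ib$ with $0\le i<\ell_0$, we have $m+b\le3\ell_0b$. Hence $m(m+b)/b\le9\ell_0(N+\ell_0)$. Because $N\le cn/\log d$ and $n\ge d\ge d_0$, the coefficient of $a_{m+b}+1$ in (9) is at most $1/2$. Iterating $\ell_0$ times gives $a_{2N}\le C+2^{-\ell_0}d\le C+1$.

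*Step 4 – Fisher information.* The score of $\overline{\mathbb P}^N_H$ with respect to $t$ is $\mathbb E_N\sum_{i\le N}g(O,X_i)$, where now $g=(p_{OG'}-p_{OG})/p_{OH}$. Put $D_i=\int\theta^{\otimes i}d(G'-G)$. Lemmas 1 and 4(c) give $\|AD_i\|\le C^i\varepsilon$ and $\|D_i\|\le C^i\eta$. Thus $\|D_i\|_*^2\le C^i/n$.

Apply Lemma 3 with $m=b=N$, then (8) and Lemma 2. The Fisher information is at most
$$CN\sum_i\frac{3^i}{i!}\,a_{2N}\|D_i\|_*^2\le\frac{CN}n,$$
uniformly in $t$. Integrating over $t$ gives $\mathrm{TV}\le C\sqrt{N/n}\le1/20$. ∎

### A.3 Proof of Theorem 2

In this proof $\varepsilon$, $\eta$, $A$ and $V_{\rm s}$ refer to the level $n_+=Cn\log d$. We choose $C$ so that Theorem 1 applies at that level with $N=n$.

*Step 1 – Orientation.* Let $H\in\mathcal G_k(R)$, let $u$ be a unit vector, and put
$$\alpha=c_1\min\{1,\eta/s_H(u)\},\qquad\delta=\alpha\,\mathbb E_H|\langle u,U\rangle|/4.$$
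Choose $e^{cd}$ unit vectors $v$, orthogonal to $u$, $V_H$ and $V_{\rm s}$, whose pairwise inner products have absolute value at most $1/2$. Let $O_v$ be the rotation of the plane of $u$ and $v$ that sends $u$ to $\sqrt{1-\alpha^2}\,u+\alpha v$.

On $V_H$ we have $(O_v-I)\theta=\langle u,\theta\rangle(O_vu-u)$. Telescoping the tensor powers gives $\mathfrak m(O_vH,H)\le C\alpha s_H(u)$. The Kullback–Leibler divergence between the laws of the two samples is therefore at most $Cc_1^2d$.

The 1-Lipschitz function $|\langle v,\cdot\rangle|$ shows that $W_1(O_vH,O_{v'}H)\ge2\delta$ for $v\ne v'$. For small $c_1$, Fano's inequality shows that every estimator satisfies
$$\operatorname*{avg}_v\ \mathbb P_{O_vH}\big(W_1(\widehat G,O_vH)<\delta\big)\le0.1.\tag{10}$$
If $u\perp V_{\rm s}$, each $O_v$ fixes $V_{\rm s}$ pointwise. Then $OO_v$ has the same Haar law as $O$. Conditioning on $O$ shows that the event $W_1(\widehat G,OH)<\delta$ has probability at most $0.1$ in the model of Section 3.2.

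By honesty and the hypothesis, $W_1(\widehat G,OG)\le r$ with probability at least $0.4$ for every orthogonal $O$. Applying (10) with $H=G$ gives $r\ge c\Psi_{n_+}(G)$.

*Step 2 – The modulus.* Let $G'\in\mathcal G_k(R)$ satisfy $\mathfrak m(AG,AG')\le\varepsilon$. Then
$$W_1(G,G')\le W_1(P_{\rm s}G,P_{\rm s}G')+\mathbb E_G\|y\|+\mathbb E_{G'}\|y\|.\tag{11}$$
By Theorem 1, the event $\widehat r\le r$ has probability at least $0.45$ under $\overline{\mathbb P}^n_{G'}$. So for both $H=G$ and $H=G'$, we have $W_1(\widehat G,OH)\le r$ with probability at least $0.35$. By Lemma 4(b), $s_H(u)\le C\eta$ for unit vectors $u\perp V_{\rm s}$. Step 1 then gives $\mathbb E_H|\langle u,U\rangle|\le Cr$, and hence $\mathbb E_H\|y\|\le Cr$.

Finally, $P_{\rm s}O=P_{\rm s}$. The event $\{W_1(P_{\rm s}\widehat G,P_{\rm s}G)\le\widehat r\le r\}$ has probability at least $0.4$ under $\overline{\mathbb P}^n_G$, and hence at least $0.35$ under $\overline{\mathbb P}^n_{G'}$. Under the latter law, $W_1(P_{\rm s}\widehat G,P_{\rm s}G')\le\widehat r$ with probability at least $0.9$. The two events intersect, so $W_1(P_{\rm s}G,P_{\rm s}G')\le2r$. By (11), $\omega_{n_+}(G;R)\le Cr$. ∎

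### A.4 Proof of Theorem 3

Here $K$ denotes a quantity $(\log d)^C$ that may change from line to line. The symbols $K_1,K_2$ denote fixed quantities of this form. We choose $d_0$ last. We repeatedly use the following fact: if $L^\top L\preceq\Lambda^\top\Lambda$, then $L$ is a contraction times $\Lambda$.

*Step 1 – Coverage.* Condition on the past and on $\Omega_t$. For a fixed unit vector $v$, each entry of $Y_tv$ is an average of $\check P$, where $P$ is a product of at most $2k$ linear forms of norm at most $1$. By Hölder's inequality its variance is at most $C/m$. Summing over orthonormal bases, the squared norms in (C1) have expectations at most $Cd/m$ and $C/m$ when $H=G$. This also holds for $t=0$, by symmetry. The matrix $\mathbf Y_{\bar t}$ has at most $C\bar t$ rows, so the squared norm in (C3) has expectation at most $C\bar t^{\,q}/m$.

For (C2), write $\Omega=(\mathcal Z\mathcal Z^\top)^{-1/2}\mathcal Z$, where $\mathcal Z$ is a standard Gaussian $k\times p$ matrix. On a fixed $k$-dimensional subspace, the least singular value of $\mathcal Z$ exceeds $\delta$ with probability at least $1-C\delta$. Also $\|\mathcal Z\|^2\le kp/\delta$ with probability at least $1-\delta$. On these events, $\|\Omega v\|\ge\delta^{3/2}(kp)^{-1/2}\|v\|$ on the subspace. Take $\delta=c/\bar t$, with $p=d$ for $t=0$ and $p\le C\bar t$ otherwise.

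Markov's inequality and a union bound now give $\mathbb P_G(G\in\mathcal C)\ge0.9$ for large $C_0$. The rest of the proof is deterministic. We show that any $G,G'\in\mathcal C$ satisfy $W_1(G,G')\le C\rho_{n/K}(G;2R)$.

*Step 2 – The overlap dominates the fixed point.* For $H\in\{G,G'\}$, let $\Gamma_t$ be the compression of $\Lambda_t^\top\Lambda_t$ to $V_H$. It increases with $t$, and $I/(Kd)\preceq\Gamma_t\preceq I$ by (C2).

For $t\ge1$, write $B=B_t(H)$ and $Y=Y_t$. By (C1), $YY^\top+\eta_m^2I\preceq K(BB^\top+\eta_m^2I)$. For $v\in V_H$, it follows that
$$\|(BB^\top+\eta_m^2I)^{-1/2}Bv\|^2\le K\|(YY^\top+\eta_m^2I)^{-1/2}Yv\|^2+K\|v\|^2/d\le K\,v^\top\Gamma_tv.$$
The left side equals $v^\top f(B^\top B/\eta_m^2)v$. By (C2), $B^\top B=S_H(L_t^\top L_t)\succeq S_H(\Gamma_{t-1})/K$. Hence $f(S_H(\Gamma_{t-1})/\eta_m^2)\preceq K\Gamma_t$.

Call $t$ *stable* if $\Gamma_t\preceq2\Gamma_{t-1}$ for both $G$ and $G'$. The product of the two determinants lies in $[d^{-4k},1]$, and it more than doubles at every unstable $t$. So there are two stable indices $t_1<t_2\le\bar t$. At a stable index,
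$$I/d+f\big(S_H(\Gamma_{t-1})/\eta_m^2\big)\preceq K_1\Gamma_{t-1}\quad\text{on }V_H.\tag{12}$$
Put $n_1=m/K_1^q$. Then $K_1\Gamma_{t-1}$, extended by $I/d$ on $V_H^\perp$, is a supersolution of (2) at level $n_1$. Thus
$$Q_{n_1}(H)\preceq K_1\Gamma_{t-1}\quad\text{on }V_H.\tag{13}$$

From now on $\varepsilon$, $\eta$, $Q=Q_{n_1}(G)$ and $A$ refer to the level $n_1$. Put
$$\Lambda=\Lambda_{t_2-1},\qquad F=\Lambda P_{V_G},\qquad F'=\Lambda P_{V_{G'}},\qquad S'=S_{G'}(F'^\top F').$$
Lemma 4(c), (13) and (C2) give
$$S_H(I)\preceq K\big(B_{t_1}(H)^\top B_{t_1}(H)+\eta^2I\big),\qquad S_{G'}(I)\preceq K(S'+\eta^2I).\tag{14}$$

*Step 3 – Wasserstein decomposition.* Let $\Pi$ be the spectral projection of $\Lambda^\top\Lambda$ for eigenvalues below $1/2$. A unit vector $u$ in its range has $\|Y_{t_1}u\|\le\eta_m$. By (C1) and (14), $s_H(u)\le K\eta$. Summing over an orthonormal basis of $\Pi V_H$ gives $\mathbb E_H\|\Pi U\|\le k\Psi_{n_1/K}(H)$. Since $I-\Pi\preceq2\Lambda^\top\Lambda$,
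$$W_1(G,G')\le\sqrt2\,W_1(FG,F'G')+k\Psi_{n_1/K}(G)+k\Psi_{n_1/K}(G').\tag{15}$$

*Step 4 – Moments and Gram matrices agree.* By (C3), and since $\Lambda$ is a contraction times $\Lambda_{\bar t}$,
$$\mathfrak m(FG,F'G')\le K\varepsilon.\tag{16}$$
Write $\Lambda=D\mathbf Y_{t_2-1}$, with $\|D\|\le1/\eta_m$. Let $\mathbf B(H)$ be the stack of $B_0(H),\dots,B_{t_2-1}(H)$. By (C1), $\|F-D\mathbf B(G)\|\le Kd^{-1/2}$. Since $FF^\top=F\Lambda^\top$, we get
$$\|FF^\top-D\mathbf B(G)\Lambda^\top\|\le Kd^{-1/2},$$
and likewise for $G'$.

For $1\le t<t_2$, we have $B_t(H)\Lambda^\top=\mathbb E_H[\psi(L_tU)(\Lambda U)^\top]$, and $L_t$ is a contraction times $\Lambda$. By (16) and Lemma 1, these matrices differ by at most $K\varepsilon$ between $G$ and $G'$. Therefore
$$\|FF^\top-F'F'^\top\|\le\kappa:=K_2d^{-1/2}.\tag{17}$$

*Step 5 – A bi-Lipschitz copy of $G'$.* Put $\lambda=4K_1\kappa$, so that $1/d<\lambda\le1/2$. We define three projections.

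- $P_1$ is the spectral projection of $Q$ for eigenvalues at least $\lambda$.
- $P_0=P_{V_G}-P_1$. Its range is orthogonal to $V_{\rm s}$, and $\|AP_0\|\le Kd^{-1/4}$.
- $P_0'$ projects onto the span of the eigenvectors of $S'$ in $V_{G'}$ with eigenvalue below $\lambda\eta_m^2$.

Let $J=P_1F^+$, where $F^+$ is the pseudoinverse, and let $Z=(FF^\top+\kappa I)^{-1/2}$. By (13), $F$ is injective on $V_G$ and $\|Q^{1/2}F^+\|^2\le K_1$. Together with (17), this gives
$$JF=P_1,\qquad\|J\|^2\le\frac1{4\kappa},\qquad\|AJ\|\le K,\qquad\|JF'\|^2\le\frac54,\qquad\|ZF\|,\|ZF'\|\le1.$$
Choose isometric embeddings $\iota$ of the target space of $\Lambda$, and $\iota'$ of $V_{G'}$, into mutually orthogonal subspaces of $V_G^\perp$. Define
$$M=J+\tfrac12\iota(Z-ZFJ),\qquad\Xi=MF'+\iota'P_0',\qquad G''=\Xi G'.$$
The three parts of $\Xi$ have orthogonal ranges, so
$$\|\Xi\|^2\le\tfrac54+\tfrac14\big(1+\sqrt{5/4}\big)^2+1\le4.$$
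Thus $G''\in\mathcal G_k(2R)$.

The map $\Theta=ZF+2\iota^\top$ has norm at most $3$. It satisfies $\Theta\Xi=ZF'$, and $\Theta=ZF$ on $V_G$. Since $\|Z^{-1}\|\le\sqrt2$,
$$W_1(FG,F'G')\le5\,W_1(G,G'').\tag{18}$$

Let $P_1'=P_{V_{G'}}-P_0'$. By (12), $\frac\lambda2P_1'\preceq f(S'/\eta_m^2)\preceq K_1F'^\top F'$, so $P_1'\preceq F'^\top F'/(2\kappa)$. By (17) and operator monotonicity,
$$F'^\top Z^2F'\succeq F'^\top(F'F'^\top+2\kappa I)^{-1}F'=f\big(F'^\top F'/(2\kappa)\big)\succeq P_1'/2.$$
Hence $\|P_1'\theta\|\le3\sqrt2\,\|\Xi\theta\|$, while $\|P_0'\theta\|\le\|\Xi\theta\|$. We conclude that
$$\|\theta\|/5\le\|\Xi\theta\|\le2\|\theta\|\qquad(\theta\in V_{G'}).\tag{19}$$

*Step 6 – The copy is feasible.* On $V_G^\perp$, the matrix $A$ is a scalar at most $2d^{-1/4}$. Since $\|Z\|,\|J\|\le d^{1/4}$, we have $\|AM\|\le K$.

We use the following perturbation bound. Suppose that $\|L\|\le K$, and that $E=EP$ for a projection $P$ of rank at most $k$, with $\|E\|\le Kd^{-1/4}$. Suppose also that every unit vector $u$ in the range of $P$ satisfies
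$$\|\mathbb E_H[\langle u,U\rangle\psi(LU)]\|\le K\eta d^{-1/4},\qquad\mathbb E_H\langle u,U\rangle^2\le K\eta.\tag{20}$$
Then $\mathfrak m((L+E)H,LH)\le K\eta d^{-1/2}=K\varepsilon$. To see this, expand the tensor powers. The first condition bounds the terms with one factor $E$, and the second bounds the terms with two or more.

We apply this twice.

- Take $H=G'$, $L=AMF'$ and $E=A\iota'P_0'$. The first condition in (20) follows from the definition of $P_0'$. The second follows from (14), because $\mathbb E_{G'}\langle u,U\rangle^2\le s_{G'}(u)$. Thus $\mathfrak m(AG'',AMF'G')\le K\varepsilon$.
- On $V_G$ we have $MF=I+(\frac12\iota ZF-I)P_0$. Take $H=G$, $L=A$ and $E=A(\frac12\iota ZF-I)P_0$. Lemma 4(a) and (b) give (20). Thus $\mathfrak m(AMFG,AG)\le K\varepsilon$.

By (16), $\mathfrak m(AMF'G',AMFG)\le K\varepsilon$. Adding the three bounds gives $\mathfrak m(AG'',AG)\le K\varepsilon$.

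Choose $n_2=n_1/K$, with $K$ so large that this last bound is at most $n_2^{-1/2}$ and $n_2$ is below the level in (15). Since $A_{n_2}^2\preceq A^2$, we have $\mathfrak m(A_{n_2}G'',A_{n_2}G)\le n_2^{-1/2}$. Therefore
$$W_1(G,G'')\le\omega_{n_2}(G;2R).\tag{21}$$

*Step 7 – Conclusion.* The supremum defining $\Psi_{n_2}(G')$ may be restricted to $u\in V_{G'}$. By (19), each such $u$ equals $\Xi^\top w$ for some $w$ with $\|w\|\le5\|u\|$. Then $\langle w,\Xi U\rangle=\langle u,U\rangle$ and $s_{G''}(w)\le2^qs_{G'}(u)$. Hence $\Psi_{n_2}(G')\le C\Psi_{n_2}(G'')$.

By Lemma 4(c) at level $n_2$, the denominators in $\Psi_{n_2}(G'')$ and $\Psi_{n_2}(G)$ are comparable. Their numerators differ by at most $\|w\|W_1(G,G'')$. So
$$\Psi_{n_2}(G')\le C\big(\Psi_{n_2}(G)+W_1(G,G'')\big).$$
Combining this with (15), (18) and (21) gives $W_1(G,G')\le C\rho_{n_2}(G;2R)$. Since $n_2\ge n/K$, the diameter of $\mathcal C$ obeys the claimed bound whenever $G\in\mathcal C$. ∎

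### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The lower bound follows from $\|A_n\|\le\sqrt3$. For a unit vector $u$, we have $\mathbb E_G|\langle u,U\rangle|\le s_G(u)^{1/2}$, so $\Psi_n(G)\le\eta^{1/2}$. If $G'$ is feasible in $\omega_n$, then $\mathfrak m(P_{\rm s}G,P_{\rm s}G')\le C\varepsilon$, because $P_{\rm s}\preceq2A_n^2$. The upper bound follows from (11) and Lemma 4(a). ∎

**Proof of Proposition 2.** Put $\beta=a/\eta$ and $\sigma=\beta\tau$. Then $r=\varepsilon/\sigma^2$ and $\Delta^2\le\sigma\le\Delta$. Let $U_1,U_2$ be the first two coordinates of $U$.

*Step 1 – The contraction.* The measure $G$ is symmetric under $U_1\mapsto-U_1$, so $Q_n$ is diagonal. Call its first two entries $q_1,q_2$. Since $\mathbb E_GU_1^2=\Delta^2/2>\sqrt2\eta$, Lemma 4(a) forces $q_1>1/2$.

We have $\mathbb E_GU_2=a$. Also $|\mathbb E_G[U_2U_1^j]|\le a+\tau\Delta^2\le2a$ for $j\ge1$, because $\tau\Delta^2\le\beta\tau^2\le a$. Finally, $\mathbb E_GU_2^2\le2c\eta$. Hence
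$$\beta^2\le e_2^\top S_G(Q_n)e_2/\eta^2\le C\beta^2+q_2/2.$$
As $\beta^2\ge d^{-1/2}$, equation (2) gives $q_2\asymp\beta^2$. Thus $V_{\rm s}$ is spanned by $e_1$, and the first two diagonal entries of $A_n$ have orders $1$ and $\beta$.

*Step 2 – Upper bound.* Let $G'\in\mathcal G_3(2R)$ be feasible. Put $t=U_1/\Delta$, $w=(U_2-a)/\tau$ and $h=r/\Delta$. For $i+j\le3$ and $j\le2$, the moments of $t^iw^j$ under $G$ and $G'$ differ by at most $C\varepsilon/(\Delta^i\sigma^j)\le Ch$.

Let $v=(1,t,w)^\top$. The matrices $M_0=\mathbb E[vv^\top]$ and $M_1=\mathbb E[t\,vv^\top]$ therefore differ by $O(h)$ between the two measures. Under $G$ they are fixed numerical matrices, and $M_0$ is invertible. For a three-atom measure with invertible $M_0$, the eigenvalues of $M_0^{-1}M_1$ are the values of $t$ at the atoms.

So under $G'$ these values lie within $Ch$ of $-1,0,1$. The first two moments of $t$ then determine the weights to within $Ch$. Thus $W_1(P_{\rm s}G,P_{\rm s}G')\le C\Delta h=Cr$. By (11), Lemma 4(a) and $\Psi_n\le\eta^{1/2}\le r$, we get $\rho_n(G;2R)\le Cr$.

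*Step 3 – Lower bound.* Under $G$ we have $U=(\Delta t,\ a+\tau(2t^2-1))$. Near the law of $t$, the first five moments are local coordinates for three-atom laws on the line, because the Jacobian is a confluent Vandermonde matrix up to nonzero factors. So there is a three-atom variable $t'$ with the same first four moments as $t$, whose fifth moment is larger by $c'h$. Its higher moments differ from those of $t$ by $O(c'h)$.

Let $G'$ be the law of $(\Delta t',\ a+\tau(2t'^2-1))$. Expanding the moments gives
$$\mathfrak m(A_nG,A_nG')\le Cc'h\max_{i+2l\ge5}\Delta^i\sigma^l\le Cc'h\Delta\sigma^2=Cc'\varepsilon.$$
Hence $G'$ is feasible for small $c'$. The fifth moments show that $W_1(G,G')\gtrsim\Delta h=r$. ∎
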